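# Countably Many Concepts Suffice: Proper Positive-Only Learning on Uncountable Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive-only learner sees samples from the positive region of a target concept and pays for its errors on both regions. Ben-David, Mansouri, Mehrotra, and Zampetakis characterized proper PAC learning in this model. They also showed that on countable domains proper *consistency* is equivalent to a condition on finite sets, finite exterior separability, and they left general domains open. On uncountable domains, conditions on finite sets tend to lose their force, and several neighboring problems become independent of ZFC.

We prove, in ZFC, a structure theorem for every Borel-parametrized class of VC dimension $d$. Given an analytic set covered by the class, either countably many concepts cover it, or it contains an uncountable Borel set that meets every concept in at most $d$ points. Special cases include Silver's theorem for Borel equivalence relations and the van Engelen–Kunen–Miller theorem on lines.

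For such classes, we deduce that finite exterior separability characterizes proper consistency whenever the positive distribution is known or finitely supported. For arbitrary unknown distributions we give a different characterization, and show that even open half-lines have no consistent proper learner. Finally, we classify the "estimating the maximum" problem for all union-bounded countable unions of such classes: the known undecidable example is the only obstruction.

## 1 Introduction

In positive-only learning [Nat87], nature fixes a distribution $\mathcal D$ on a domain $\mathcal X$ and a target $\ell$ in a concept class $\mathcal H$. The learner receives samples from $\mathcal D_+=\mathcal D(\cdot\mid \ell)$, and a hypothesis $h$ has error $\mathcal D(h\triangle\ell)$. A *proper* learner must output a member of $\mathcal H$. The most basic guarantee one can ask of it is the following.

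**Definition 1 (Proper consistency).** A class $\mathcal H$ is *properly positive-only consistent* if some proper learner $\mathcal A$ satisfies
$$\lim_{n\to\infty}\ \mathbb E_{S\sim \mathcal D_+^n,\ \mathcal A}\big[\mathcal D(\mathcal A(S)\triangle \ell)\big]=0$$
for every $\mathcal D$ and every $\ell\in\mathcal H$ with $\mathcal D(\ell)>0$.

The only points that a sample certifies as positive are those in its *closure*, the intersection of all concepts that contain it. A proper learner must imitate this set from within the class. Ben-David, Mansouri, Mehrotra, and Zampetakis [BMMZ26] determined how good the imitation must be for PAC learning. For consistency, they showed that it must be possible on every finite set of points, and that this suffices when $\mathcal X$ is countable.

Their learner enumerates the domain and handles one more point at each step. On $\mathbb R^k$ no such enumeration exists. A learner outputs only countably many hypotheses, and each of uncountably many points may carry half of the mass as a negative example. Gaps of this kind between the finite and the countable are behind the known undecidable learning problems [BHMSY19, BMM26]. This leads to our question:

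> *If a VC class can handle every finite set of points, can countably many of its concepts handle all points at once?*

**Our contributions.** We answer this question for VC classes that are *measurable*, meaning that they admit a Borel parametrization. This is the usual regularity assumption of learning theory.

1. **A covering theorem (Theorem 1).** Either countably many concepts cover a given analytic set, or that set contains an uncountable Borel set in general position with respect to the class.
2. **Finite separation implies sequential separation (Theorem 2).** If concepts separate all finite parts of two analytic sets, then one sequence of concepts separates the two sets in the limit.
3. **Characterizations of proper consistency (Theorems 4 and 5).** The condition of [BMMZ26] is exact on every standard Borel domain when $\mathcal D_+$ is known or finitely supported. For arbitrary unknown $\mathcal D_+$, the exact condition is an online one. It is strictly stronger, and no first-order condition can replace it (Corollary 6).
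4. **A classification for estimating the maximum (Theorem 7).** Consider a union-bounded countable union of measurable VC classes. Either it is learnable from $\lceil\varepsilon^{-1}\ln(1/\delta)\rceil$ samples, or its learnability is equivalent to $2^{\aleph_0}<\aleph_\omega$.

### 1.1 Related Work

**Positive-Only Learning.** Improper PAC learnability is characterized by the VC dimension of the class of finite intersections; see [KV94, BMMZ26]. Deterministic proper PAC learning is studied in [BMM26], which shows that it can be independent of ZFC on large domains. Consistency without properness appears in work on out-of-distribution detection [FLLHL24, GC25]. The result closest to our Theorems 4 and 5 is the countable-domain theorem of [BMMZ26, Appendix D.2].

**Estimating the Maximum.** In [BHMSY19], learnability of the class of finite subsets of $[0,1]$ is shown to depend on the size of the continuum. Hart [Har19] observed that the compression schemes behind this example cannot be Borel. Theorem 7 extends both statements from this one class to a classification.

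**Covering by VC Classes.** For finite sets of points, covers are controlled by the $\varepsilon$-net theorem [HW87] and by Matoušek's $(p,q)$-theorem [Mat04]. Theorem 1 is an uncountable analogue. Some regularity is needed for it: there is a family of finite subsets of $\omega_1$, of VC dimension two, that covers every finite set [BBKS24]. For *countable* VC classes, sequential approximation follows from work of Rosenthal [Ros74] and of Bourgain, Fremlin, and Talagrand [BFT78], as explained by Simon [Sim15]. Our contribution to Theorem 2 is the reduction to the countable case.

**Perfect Set Dichotomies.** Instances of Theorem 1 are known for equivalence relations [Sil80], lines in the plane [vEKM89], and linear orders [HS82]. To our knowledge, finite VC dimension has not previously been identified as a common reason for them. Our proof borrows two ideas from this literature. One is the use of mutually generic points, as in Harrington's proof of Silver's theorem. The other is Stern's use of infinitary Borel codes of bounded rank [Ste84].

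## 2 Preliminaries

**Measurable classes.** Throughout, $\mathcal X$ is a standard Borel space and distributions are Borel. A set is *analytic* if it is the projection of a Borel set. A class $\mathcal H=\{h_\theta:\theta\in\Theta\}$ is *measurable* if $\Theta$ is a nonempty standard Borel space and $\{(\theta,x):x\in h_\theta\}$ is Borel; compare [Dud84, BHMvHY21]. A *VC class* is a class of finite VC dimension. We write $\mathcal H_\cap$ for the class of finite intersections of concepts.

**Learners.** A proper learner is a sequence of universally measurable maps $\mathcal X^n\times[0,1]\to\Theta$, where the last argument supplies uniform random coins. A randomized learner can shuffle its input, so it makes no difference whether samples are ordered. For finitely supported distributions we also consider *unrestricted* learners, which are arbitrary deterministic maps from samples to concepts.

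**Closure and exterior.** A set $S$ is *realizable* if some concept contains it. For a finite realizable $S$, let
$$\mathcal H_S=\{h\in\mathcal H:S\subseteq h\},\qquad \mathrm{CLOS}(S)=\bigcap_{h\in\mathcal H_S}h .$$
A distribution $\mu$ is *realizable* if $\mu(\ell)=1$ for some $\ell\in\mathcal H$. Its *exterior* is
$$\mathrm{Ext}(\mu)=\{x:\ x\notin\ell\text{ for some }\ell\in\mathcal H\text{ with }\mu(\ell)=1\}.$$
This set is analytic, because $\theta\mapsto\mu(h_\theta)$ is Borel. If $\mu$ has finite support $S$, then $\mathrm{Ext}(\mu)=\mathcal X\setminus \mathrm{CLOS}(S)$.

## 3 Characterizing Conditions

The first condition concerns finite sets only.

**Definition 2 (Finite exterior separability [BMMZ26]).** A class $\mathcal H$ satisfies *finite exterior separability* (FES) if, for every finite nonempty realizable $S$ and every finite $F\subseteq\mathcal X\setminus\mathrm{CLOS}(S)$, some $h\in\mathcal H_S$ is disjoint from $F$.

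The second condition asks that every negative point be avoided in the limit, even while an adversary keeps adding positive points.

**Definition 3 (Online exterior separability).** A class $\mathcal H$ satisfies *online exterior separability* (OES) if there is a universally measurable rule that assigns a random concept $R(x_1,\dots,x_n)$ to each finite sequence and has the following properties. For every $\ell\in\mathcal H$ and every infinite sequence $x_1,x_2,\ldots$ in $\ell$:

1. $R(x_1,\dots,x_n)$ always contains $x_1,\dots,x_n$;
2. $\Pr[x\in R(x_1,\dots,x_n)]\to0$ for every $x\notin\ell$.

Neither condition mentions a data distribution. OES implies FES, as one sees by cycling through the points of $S$.

## 4 Our Results

Our main result is a structure theorem for VC classes. We state it for countably many classes at once.

**Theorem 1 (Covering theorem).** *Let $\mathcal U_1,\mathcal U_2,\dots$ be measurable classes on $\mathcal X$ with finite VC dimensions $d_1,d_2,\dots$. Let $E\subseteq\mathcal X$ be analytic, and suppose that each point of $E$ lies in a member of $\bigcup_k\mathcal U_k$. Then exactly one of the following holds.*

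1. *Countably many members of $\bigcup_k\mathcal U_k$ cover $E$.*
2. *There is an uncountable Borel set $P\subseteq E$ such that $|P\cap U|\le d_k$ for all $k$ and all $U\in\mathcal U_k$.*

The bound $d_k$ is optimal, as the class of sets of size at most $d_k$ shows. The set $P$ carries a non-atomic distribution. So the theorem has the following consequence, in the spirit of the $\varepsilon$-net theorem: *if every distribution on $E$ gives positive mass to some member, then countably many members cover $E$.*

Familiar classes give classical theorems:

- Singletons give the perfect set theorem for analytic sets.
- The classes of a Borel equivalence relation give the Borel case of Silver's theorem [Sil80].
- Lines give the theorem that an analytic planar set either is covered by countably many lines or contains a perfect set with no three points collinear [vEKM89].
- Initial segments show that every Borel linear order has countable cofinality, which also follows from [HS82].

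The proof of Theorem 1 is in Appendix B. For learning, we mostly use it in the following form.

**Theorem 2 (Sequential separation).** *Let $\mathcal H$ be a measurable VC class, and let $A,B\subseteq\mathcal X$ be analytic. Suppose that for all finite $S\subseteq A$ and $F\subseteq B$, some concept contains $S$ and is disjoint from $F$. Then there are $h_1,h_2,\ldots\in\mathcal H$ such that each point of $A$ lies in all but finitely many $h_n$, and each point of $B$ lies in only finitely many.*

Theorem 1 also says something about the textbook improper learner. Its output is an uncountable intersection, which a priori need not be Borel.

**Corollary 3 (Closures are countable intersections).** *If $\mathcal H$ is measurable and $\mathrm{VCdim}(\mathcal H_\cap)<\infty$, then the closure of every finite realizable set is an intersection of countably many concepts.*

**Proper consistency.** The next theorem identifies what FES characterizes on general domains. In each item, the target and the negative part of $\mathcal D$ are arbitrary and unknown.

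**Theorem 4 (Known or finitely supported positive distributions).** *For a measurable VC class $\mathcal H$, the following are equivalent.*

1. *$\mathcal H$ satisfies FES.*
2. *For every realizable $\mu$ there are $h_1,h_2,\ldots\in\mathcal H$ such that $\mathcal D(h_n\triangle\ell)\to0$ for all instances $(\mathcal D,\ell)$ with $\mathcal D_+=\mu$.*
3. *For every realizable $\mu$, some proper learner is consistent on all instances with $\mathcal D_+=\mu$.*
4. *A single unrestricted proper learner is consistent on all instances in which $\mathcal D_+$ has finite support.*

So, under FES, suitable proper hypotheses always exist. Finding them from samples of an arbitrary unknown distribution requires more.

**Theorem 5 (Arbitrary positive distributions).** *A measurable VC class is properly positive-only consistent if and only if it satisfies OES.*

**Corollary 6 (No first-order characterization).** *The class $\{(-\infty,t):t\in\mathbb R\}$ on $\mathbb R$ satisfies FES and has VC dimension one, but it is not properly positive-only consistent. Consequently, proper consistency of a measurable VC class is not determined by the first-order theory of its points, concepts, and membership relation.*

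Closed half-lines, by contrast, are properly PAC learnable by the closure rule. The PAC characterization of [BMMZ26] is a countable Boolean combination of first-order statements. Corollary 6 shows that consistency has no characterization of that form.

**Estimating the maximum.** The EMX problem [BHMSY19] keeps only the false-negative half of proper positive-only learning. Given samples from $\mu$, an $(\varepsilon,\delta)$-learner for a class $\mathcal F$ must output $f\in\mathcal F$ with
$$\mu(f)\ge\sup_{g\in\mathcal F}\mu(g)-\varepsilon$$
with probability at least $1-\delta$. Its sample size may not depend on $\mu$. As in [BHMSY19], a class is *union-bounded* if any two of its members are contained in a third.

**Theorem 7 (Classification for EMX).** *Let $\mathcal F$ be a union-bounded countable union of measurable VC classes. Exactly one of the following holds.*

1. *Some chain $f_1\subseteq f_2\subseteq\cdots$ in $\mathcal F$ has union $\bigcup\mathcal F$. In this case a Borel $(\varepsilon,\delta)$-learner succeeds on all distributions with $\lceil\varepsilon^{-1}\ln(1/\delta)\rceil$ samples.*
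2. *Some uncountable Borel set $P\subseteq\bigcup\mathcal F$ meets every member of $\mathcal F$ in a finite set. In this case, over finitely supported distributions, no universally measurable $(\frac13,\frac13)$-learner exists, and an unrestricted one exists if and only if $2^{\aleph_0}<\aleph_\omega$.*

The theorem applies, for example, to the finite unions of members of any measurable VC class. Theorems 2, 4, 5, and 7 and Corollary 3 are proved in Appendix C. Appendix D proves Corollary 6 and shows that neither measurability nor finite VC dimension can be dropped from Theorems 1 and 4.

## 5 Technical Overview

We outline the proof of Theorem 1 for a single class $\{U_\theta\}$ of VC dimension $d$. Assume that $E$ has no countable cover.

**A natural approach.** Suppose we can find points $x_1,\dots,x_m\in E$ that are *free*: no $x_j$ lies in a set whose parameter is constructed from the other points. If one set contains all of them, then each subcollection lies in a set constructed from that subcollection. By freeness, this set contains none of the other points. The points are therefore shattered, and $m\le d$.

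A greedy choice makes each new point avoid the sets constructed from earlier points. It gives no control in the other direction. The initial segments of a well-order show that this failure is real, so measurability must enter somewhere.

**Mutually generic points.** To restore symmetry, we construct one point from a generic object $G$ over a countable model $M$. We then repeat the construction with mutually generic $G_1,\dots,G_m$. These play the role that independent samples play in a symmetrization argument.

Suppose a set constructed from $G_1$ contains the point constructed from $G_2$. Then that point lies in a region of the form
$$W=\{x:\ x\in U_\theta\text{ for every sufficiently generic }\theta\text{ of a given kind}\}.$$
We therefore want our point to avoid all such regions.

**Step 1 (each region has a finite cover).** Take $N=2^{d+1}$ mutually generic parameters of the given kind, and suppose their sets fail to cover $W$. For each $I\subseteq[N]$, we can then construct, without using the parameters outside $I$, a point of $W$ missed by the sets indexed by $I$. The other parameters are generic for this point, so their sets contain it. This shatters $N$ sets in the dual class, which is impossible.

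**Step 2 (the regions can be listed in advance).** There appears to be a circularity. The forcing must be large enough to list all the regions, but the regions are defined from the forcing. Stern's observation resolves it. Every region has an infinitary Borel code of countable rank, however large the forcing is. These codes form a single set in $M$, and we choose a forcing that makes this set countable. By Step 1 the regions then have a countable cover, so some point of $E$ avoids them all.

**From covering to learning.** For Theorem 2, we apply Theorem 1 to labeled tuples, where a concept covers the tuples that it labels correctly. Finite separability rules out the second alternative. This leaves a countable subclass, to which the Rosenthal–Bourgain–Fremlin–Talagrand theorem applies. Theorem 4 follows by separating a set of full $\mu$-measure from $\mathrm{Ext}(\mu)$.

Theorem 5 is elementary. It hides an adversarial sequence inside a distribution with rapidly decreasing weights, in the style of the diagonal arguments of [Gol67, BB75].

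## 6 Conclusion and Future Work

For measurable VC classes, the only obstruction to a countable cover is an uncountable set in general position. This determines what finite exterior separability means on general domains, and it isolates the source of undecidability in EMX for a broad family of classes.

Several questions remain. OES is an infinitary condition. Corollary 6 shows that some such condition is unavoidable, but we do not know an explicit list of obstructions to it. We have not characterized proper consistency for classes of infinite VC dimension, or proper non-uniform learnability. It would also be interesting to prove Theorem 1 without forcing.

## A Additional Preliminaries

This appendix lists the known results that we use.

**VC theory.** Sets $U_1,\dots,U_N$ are *independent* if all $2^N$ membership patterns are realized by points. Let $\mathcal H$ have VC dimension $d<\infty$.

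- **(V1)** $\mathcal H$ has at most $(n+1)^d$ traces on any $n$ points (Sauer–Shelah).
- **(V2)** No $2^{d+1}$ members of $\mathcal H$ are independent [Ass83].
- **(V3)** Let $\mathcal H$ be measurable, let $\mu$ be a distribution, and let $\varepsilon>0$. With probability tending to one as $n\to\infty$, every concept containing a sample from $\mu^n$ has $\mu$-mass at least $1-\varepsilon$ [HW87, BEHW89].

**Descriptive set theory.** For (D1)–(D3), see [Kec95].

- **(D1)** Every uncountable standard Borel space is Borel isomorphic to $2^\omega$. In particular, it has size $2^{\aleph_0}$ and carries a non-atomic distribution.
- **(D2)** An analytic relation has a universally measurable selector on its domain (Jankov–von Neumann).
- **(D3)** Let $Y$ be a nonempty Polish space without isolated points, and let $R_m\subseteq Y^m$ be comeager for each $m$. Then some Cantor set in $Y$ has all of its $m$-tuples of distinct points in $R_m$, for every $m$ (Mycielski).
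- **(D4)** Let $f_1,f_2,\dots$ be indicators of clopen subsets of a compact metric space, and suppose that no infinite subsequence has all of its finite parts independent. Then every function in the pointwise closure of $\{f_i\}$ is the pointwise limit of a sequence from $\{f_i\}$ [Ros74, BFT78]; see also [Sim15].

**Forcing.** For the following facts, see [Jec03]. Every real belongs to a countable transitive model $M$ of any prescribed finite fragment of ZFC. We fix a fragment large enough for the arguments below. Generic filters over $M$ exist because $M$ is countable, so the proof takes place in ZFC. We use the forcing theorem and the maximal principle, together with three facts.

- **(F1)** Analytic statements, and hence their negations, are absolute for $M$ and its generic extensions. In particular, a nonempty analytic set with a code in such a model has a member in that model (Mostowski).
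- **(F2)** Call $G_1,\dots,G_m$ *mutually generic* if their product is generic over $M$, and write $G_I=\prod_{i\in I}G_i$. In this case $G_J$ is generic over $M[G_I]$ whenever $I\cap J=\varnothing$.
- **(F3)** Let $\kappa$ be an infinite cardinal of $M$, and let $\mathbb P=\kappa^{<\omega}$, ordered by extension. Forcing with $\mathbb P$ makes $\kappa$ countable. Every $\mathbb P^m$-generic extension, for $m\ge1$,  is a $\mathbb P$-generic extension. By homogeneity, a statement with parameters in $M$ that holds in one $\mathbb P$-generic extension holds in all of them.

**EMX.**

- **(E)** The class of finite subsets of a set of size $2^{\aleph_0}$ has an unrestricted $(\frac13,\frac13)$-learner over finitely supported distributions if and only if $2^{\aleph_0}<\aleph_\omega$ [BHMSY19].

## B Proof of the Covering Theorem

In this appendix we prove Theorem 1. The two alternatives exclude each other, because countably many finite sets cannot cover $P$. We assume that $E$ has no countable cover and construct $P$.

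The set $E$ is uncountable, so by (D1) we may take $\mathcal X=2^\omega$. Every parameter space is a Borel image of $2^\omega$. We may therefore write
$$\mathcal U_k=\{U^k_\theta:\theta\in2^\omega\},$$
where $U^k\subseteq2^\omega\times\mathcal X$ is Borel. Fix a countable transitive model $M$ that contains codes for $E$ and for the sequence $(U^k)_k$.

### B.1 Infinitary Codes

Inside $M$, define *codes* by recursion on their rank.

- The codes of rank $0$ are the pairs $(0,n)$ with $n\in\omega$.
- For $0<\alpha<\omega_1^M$, the codes of rank $\alpha$ are the pairs $(\alpha,C)$, where $C\in M$ is any set of codes of smaller rank.

We do not require $C$ to be countable in $M$. The codes form a set $\mathcal C\in M$. Each code $c$ describes a set $[c]\subseteq\mathcal X$, defined by
$$[(0,n)]=\{x:x(n)=1\},\qquad [(\alpha,C)]=\mathcal X\setminus\bigcap_{c\in C}[c].$$
Taking $C$ empty gives $\varnothing$, and taking $C$ to be a singleton gives a complement. So, for any family of codes in $M$ with ranks at most $\alpha$, we can code their complements, their intersection, and their union with rank less than $\alpha+\omega$.

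The next lemma is the observation of Stern [Ste84] mentioned in Section 5. We include the proof.

**Lemma 8.** *Let $\mathbb Q\in M$ be a poset, let $\tau\in M$ be a $\mathbb Q$-name for an element of $2^\omega$, and let $B\subseteq2^\omega\times\mathcal X$ be a Borel set coded in $M$. There are codes $(c_q)_{q\in\mathbb Q}\in M$, with ranks bounded below $\omega_1^M$, such that for every generic extension $W$ of $M$ and every $x\in\mathcal X\cap W$,*
$$x\in[c_q]\quad\Longleftrightarrow\quad q\text{ forces }(\tau,x)\in B\text{ over }W. \tag{1}$$

*Proof.* We recurse, inside $M$, on the construction of $B$ from single coordinates by complements and countable intersections.

If $B=\{(\theta,x):x(n)=1\}$, take $c_q=(0,n)$.

If $B=\{(\theta,x):\theta(n)=1\}$, let $c_q$ code $\mathcal X$ when $q$ forces $\tau(n)=1$ over $M$, and $\varnothing$ otherwise. The conditions that decide $\tau(n)$ over $M$ are dense, and every filter generic over $W$ is generic over $M$. So $q$ forces $\tau(n)=1$ over $W$ exactly when it does so over $M$.

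If $B$ is the complement of a set with codes $(c'_r)_r$, take
$$[c_q]=\bigcap_{r\le q}\big(\mathcal X\setminus[c'_r]\big).$$
This works because $q$ forces a negation exactly when no extension of $q$ forces the statement.

If $B=\bigcap_jB_j$ and $B_j$ has codes $(c^j_q)_q$, take $[c_q]=\bigcap_j[c^j_q]$.

In every case the new rank bound is at most the supremum of countably many earlier bounds plus a finite number. It therefore stays below $\omega_1^M$. ∎

The set $\mathcal C$ does not depend on $\mathbb Q$, so we can choose the forcing after it. Let $\kappa$ be the cardinality of $\mathcal C$ in $M$, and let $\mathbb P=\kappa^{<\omega}$. In every $\mathbb P$-generic extension, $\mathcal C$ is countable. Each $[c]$ thus has an ordinary Borel code in that extension, and (F1) applies to it.

Call $c\in\mathcal C$ *small* if $\mathbb P$ forces over $M$ that $[c]$ is covered by finitely many sets of the form $U^k_\theta$. The set of small codes belongs to $M$, because the forcing relation is definable.

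### B.2 Generic Parameters Form a Finite Cover

**Lemma 9.** *Let $m\ge1$, and apply Lemma 8 with $\mathbb Q=\mathbb P^m$, any name $\tau$, and $B=U^k$. Then every $c_q$ is small.*

*Proof.* Let $N=2^{d_k+1}$. Choose mutually generic filters $K_0,K_1,\dots,K_N$ on $\mathbb Q$, each containing $q$. Let $\theta_i$ be the value of $\tau$ under $K_i$. We claim that
$$[c_q]\subseteq\bigcup_{i=1}^NU^k_{\theta_i}. \tag{2}$$

Suppose not, and fix $I\subseteq[N]$. Let $W_I=M[K_0\times K_I]$. Because it includes $K_0$, this is a $\mathbb P$-generic extension even when $I$ is empty. The set
$$[c_q]\setminus\bigcup_{i\in I}U^k_{\theta_i}$$
is nonempty and has a Borel code in $W_I$. By (F1), it contains a point $y_I\in W_I$.

Now let $j\in[N]\setminus I$. By (F2), $K_j$ is generic over $W_I$, and it contains $q$. Since $y_I\in[c_q]$, equation (1) gives $y_I\in U^k_{\theta_j}$. Thus, for all $j\in[N]$,
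$$y_I\in U^k_{\theta_j}\quad\Longleftrightarrow\quad j\notin I .$$
As $I$ was arbitrary, the sets $U^k_{\theta_1},\dots,U^k_{\theta_N}$ are independent. This contradicts (V2) and proves (2).

The inclusion (2) also holds in $M[K_0\times\dots\times K_N]$, which contains $\theta_1,\dots,\theta_N$. So $[c_q]$ has a finite cover in one $\mathbb P$-generic extension. By (F3) it has one in all of them, and $c_q$ is small. ∎

### B.3 Free Points

**Lemma 10.** *There is a $\mathbb P$-name $\dot x\in M$ whose value under every generic filter lies in $E$ and outside $[c]$ for every small $c$.*

*Proof.* Let $G$ be generic. In $M[G]$ there are only countably many small codes, and each has a finite cover. Working in $M[G]$, choose such covers and merge them into one sequence $(U^{k_n}_{\theta_n})_n$.

By assumption, the analytic set $E\setminus\bigcup_nU^{k_n}_{\theta_n}$ is nonempty. By (F1) it has a member in $M[G]$, and this member lies outside $[c]$ for every small $c$. Since $G$ was arbitrary, the existence of such a point is forced. The maximal principle gives the name. ∎

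**Lemma 11.** *Let $G_1,\dots,G_m$ be mutually generic filters on $\mathbb P$, and let $x_j$ be the value of $\dot x$ under $G_j$. Let $I\subseteq[m]$ be nonempty, and let $j\in[m]\setminus I$. Then $x_j\notin U^k_\theta$ for every $k$ and every $\theta\in2^\omega\cap M[G_I]$.*

*Proof.* Let $\tau\in M$ be a $\mathbb P^I$-name for an element of $2^\omega$ whose value under $G_I$ is $\theta$. Suppose that $x_j\in U^k_\theta$.

We have $x_j\in M[G_j]$, and $G_I$ is generic over $M[G_j]$ by (F2). So some $q\in G_I$ forces $(\tau,x_j)\in U^k$ over $M[G_j]$. By (1), $x_j\in[c_q]$. Lemma 9 says that $c_q$ is small, which contradicts Lemma 10. ∎

### B.4 Proof of Theorem 1

The set $\kappa$ is countably infinite, so $\kappa^\omega$ is a Polish space without isolated points. We identify each of its elements with its filter of initial segments. Since $M$ is countable, the mutually generic $m$-tuples are comeager for every $m$. By (D3), there is a Cantor set $\mathcal G\subseteq\kappa^\omega$ in which any finitely many distinct elements are mutually generic.

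For $G\in\mathcal G$, let $x_G\in E$ be the value of $\dot x$ under $G$. Each bit of $x_G$ is decided by an initial segment of $G$, so the map $G\mapsto x_G$ is continuous.

This map is also injective. Indeed, $x_G$ lies in some $U^k_\theta$, and by (F1) we may take $\theta\in M[G]$. By Lemma 11, this set does not contain $x_{G'}$ for any other $G'\in\mathcal G$. Hence
$$P=\{x_G:G\in\mathcal G\}$$
is an uncountable compact subset of $E$.

Finally, suppose that a member of $\mathcal U_k$ contains distinct points $x_{G_1},\dots,x_{G_m}$. Choose one more element $G_0\in\mathcal G$, and fix $I\subseteq[m]$. The Borel set
$$\{\theta:\ x_{G_i}\in U^k_\theta\text{ for all }i\in I\}$$
is nonempty and has a code in $M[G_0\times G_I]$. By (F1), it has a member $\theta_I$ in that model. By Lemma 11, $U^k_{\theta_I}$ contains no $x_{G_j}$ with $j\in[m]\setminus I$.

Thus $\mathcal U_k$ shatters the $m$ points, and $m\le d_k$. ∎

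## C Proofs of the Learning Results

### C.1 Proof of Theorem 2

We may assume that $A\cup B$ is nonempty. Let $Z=(A\times\{1\})\cup(B\times\{0\})$.

**Step 1 (a countable subclass).** Fix $m\ge1$. For each $\theta$, let $U_\theta\subseteq(\mathcal X\times\{0,1\})^m$ be the set of labeled $m$-tuples on which $h_\theta$ is correct. These sets form a measurable class. By (V1), it has at most $(mn+1)^{\mathrm{VCdim}(\mathcal H)}$ traces on any $n$ tuples, so it is a VC class.

By hypothesis, every finite subset of the analytic set $Z^m$ lies in a single $U_\theta$. This rules out the second alternative of Theorem 1, so countably many of the sets $U_\theta$ cover $Z^m$.

Collecting these parameters over all $m$ gives concepts $g_1,g_2,\dots$ such that every finite subset of $Z$ is labeled correctly by some $g_i$.

**Step 2 (a convergent sequence).** Let $\pi(x)=(\mathbf 1[x\in g_i])_i$, and let $Y\subseteq2^\omega$ be the topological closure of $\pi(\mathcal X)$. Let $f_i$ be the $i$-th coordinate function on $Y$. Every finite pattern that occurs in $Y$ occurs in $\pi(\mathcal X)$. By (V2), the functions $f_i$ therefore satisfy the hypothesis of (D4).

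By Step 1 and compactness of $\{0,1\}^Y$, the pointwise closure of $\{f_i\}$ contains a function $f$ that equals $1$ on $\pi(A)$ and $0$ on $\pi(B)$. By (D4), some sequence $f_{i_n}$ converges pointwise to $f$. Take $h_n=g_{i_n}$. ∎

### C.2 Proof of Corollary 3

Let $d=\mathrm{VCdim}(\mathcal H)$. Apply Theorem 1 to the complements of the concepts in $\mathcal H_S$, with $E=\mathcal X\setminus\mathrm{CLOS}(S)$. The first alternative is the desired conclusion.

Suppose the second alternative holds. For each $x\in P$, choose $\ell_x\in\mathcal H_S$ with $x\notin\ell_x$. Draw an arc from $x$ to each other point of $P\setminus\ell_x$. All out-degrees are at most $d$, so every finite subgraph is $(2d+1)$-colorable. Hence there are arbitrarily large finite sets $Q\subseteq P$ that span no arc.

For $I\subseteq Q$, the set $\bigcap_{x\in I}\ell_x$ has trace $Q\setminus I$ on $Q$, where the empty intersection is $\mathcal X$. So $\mathcal H_\cap$ shatters $Q$. This contradicts $\mathrm{VCdim}(\mathcal H_\cap)<\infty$. ∎

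### C.3 Proof of Theorem 4

We first show that the exterior carries no positive mass.

**Lemma 12.** *If a measurable VC class satisfies FES, then $\mu(\mathrm{Ext}(\mu))=0$ for every realizable $\mu$.*

*Proof.* Let $d$ be the VC dimension, and suppose that $\mu(\mathrm{Ext}(\mu))>0$. By (D2), we can measurably choose, for each $x\in\mathrm{Ext}(\mu)$, a concept $\ell_x$ with $\mu(\ell_x)=1$ and $x\notin\ell_x$.

Draw $x_0,\dots,x_{d+1}$ independently from $\mu(\cdot\mid\mathrm{Ext}(\mu))$. By Fubini's theorem, almost surely these points form a realizable set and satisfy $x_j\in\ell_{x_i}$ for all $i\ne j$. Fix such an outcome.

Let $I\subseteq[d+1]$ and $S=\{x_0\}\cup\{x_i:i\in I\}$. For $j\in[d+1]\setminus I$, the concept $\ell_{x_j}$ shows that $x_j\notin\mathrm{CLOS}(S)$. By FES, some concept contains $S$ and none of these points $x_j$. So $x_1,\dots,x_{d+1}$ are shattered, a contradiction. ∎

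**(1 ⇒ 2).** Let $B=\mathrm{Ext}(\mu)$. By Lemma 12, there is a Borel set $A\subseteq\mathcal X\setminus B$ with $\mu(A)=1$. By the definition of $B$, every concept of full $\mu$-mass contains $A$.

Hence each finite nonempty $S\subseteq A$ is realizable, and $\mathrm{CLOS}(S)$ is disjoint from $B$. FES now gives the hypothesis of Theorem 2. Let $(h_n)$ be the resulting sequence.

If $\mathcal D_+=\mu$ and the target is $\ell$, then $\mathcal X\setminus\ell\subseteq B$. Therefore
$$\mathcal D(h_n\triangle\ell)\le\mu(A\setminus h_n)+\mathcal D(B\cap h_n).$$
Both terms tend to zero by dominated convergence.

**(2 ⇒ 3).** On $n$ samples, output $h_n$.

**(1 ⇒ 4).** For each finite nonempty realizable $S$, apply Theorem 2 with $A=S$ and $B=\mathcal X\setminus\mathrm{CLOS}(S)$. Call the resulting sequence $(h_{S,n})_n$. On a sample of size $n$ whose set of distinct points is $S$, output $h_{S,n}$.

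If $\mathcal D_+$ has finite support $S$, then with probability tending to one the output is $h_{S,n}$. Its error tends to zero, as in the first implication.

**(3 ⇒ 1) and (4 ⇒ 1).** This is the argument of [BMMZ26]. Fix $S$ and a nonempty $F$ as in Definition 2, and let $\mu$ be uniform on $S$. For each $x\in F$, consider $\mathcal D=\frac12(\mu+\delta_x)$ with a target that contains $S$ but not $x$. All of these instances have $\mathcal D_+=\mu$.

A learner that is consistent on all of them includes each point of $S$, and excludes each point of $F$, with probability tending to one. By a union bound, one of its outputs contains $S$ and is disjoint from $F$. ∎

### C.4 Proof of Theorem 5

**Part 1 (OES implies consistency).** Run the rule $R$ on the sample. Its output $h$ contains the sample, so $\mathbb E[\mathcal D(\ell\setminus h)]\to0$ by (V3). For the false positives, let $X_1,X_2,\dots$ be an infinite sample from $\mathcal D_+$. Then
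$$\mathbb E[\mathcal D(h\setminus\ell)]=\int_{\mathcal X\setminus\ell}\mathbb E_{X_1,X_2,\dots}\Big[\Pr\nolimits_R[x\in R(X_1,\dots,X_n)]\Big]\,d\mathcal D(x).$$
This tends to zero by OES and dominated convergence.

**Part 2 (consistency implies OES).** Let $\mathcal A$ be a consistent proper learner, and let $x_1,x_2,\dots$ lie in a concept $\ell$. We define distributions $\mu_n$ with support $\{x_1,\dots,x_n\}$ and integers $0=N_0<N_1<N_2<\cdots$.

Start with $\mu_1=\delta_{x_1}$. Given $\mu_n$, let $N_n$ be the least $N>N_{n-1}$ such that
$$\Pr\nolimits_{S\sim\mu_n^N,\,\mathcal A}\big[\{x_1,\dots,x_n\}\subseteq\mathcal A(S)\big]\ge1-1/n .$$
Such an $N$ exists by consistency for $\mathcal D=\mu_n$. Then set
$$\mu_{n+1}=(1-r_n)\mu_n+r_n\delta_{x_{n+1}},\qquad r_n=2^{-n}/N_n .$$

To define $R(x_1,\dots,x_n)$, run $\mathcal A$ on $N_n$ simulated samples from $\mu_n$. If the output misses some $x_i$, replace it by a concept containing $x_1,\dots,x_n$, chosen by (D2). On sequences that are not realizable, output a fixed concept. This rule uses only $x_1,\dots,x_n$. It is universally measurable, because it is built from universally measurable maps by composition, integration, and countable case distinctions.

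The distributions $\mu_n$ converge in total variation to a distribution $\mu$ on $\ell$, and
$$d_{\mathrm{TV}}(\mu,\mu_n)\le\sum_{j\ge n}r_j\le2^{1-n}/N_n .$$
So the laws of samples of size $N_n$ from $\mu$ and from $\mu_n$ are within $2^{1-n}$ of each other. For each $x\notin\ell$, it follows that
$$\Pr[x\in R(x_1,\dots,x_n)]\le\Pr\nolimits_{S\sim\mu^{N_n},\,\mathcal A}[x\in\mathcal A(S)]+2^{1-n}+1/n .$$
The first term on the right tends to zero, by consistency for $\mathcal D=\frac12(\mu+\delta_x)$ with target $\ell$. ∎

### C.5 Proof of Theorem 7

The set $E=\bigcup\mathcal F$ is analytic, so Theorem 1 applies. By union-boundedness, a countable cover of $E$ can be replaced by a chain. We thus obtain either the chain in item 1 or the set $P$ in item 2, and not both. Union-boundedness also shows that every finite subset of $E$ lies in a member of $\mathcal F$.

**Case 1 (a chain exists).** The optimum equals $\mu(E)=\lim_j\mu(f_j)$. The learner outputs the first $f_j$ that contains all sample points lying in $E$. This rule is Borel.

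Let $j^\star$ be the least index with $\mu(f_{j^\star})\ge\mu(E)-\varepsilon$. If $j^\star=1$, the learner always succeeds. Otherwise $\mu(E\setminus f_{j^\star-1})>\varepsilon$, and the learner succeeds as soon as one sample lands in this set. With $n$ samples, the failure probability is at most $e^{-\varepsilon n}$.

**Case 2 (the set $P$ exists).** Consider a universally measurable learner that uses $n\ge1$ samples. Draw $z_1,\dots,z_{2n}$ independently from a non-atomic distribution on $P$, and let $\mu$ be uniform on these points. The optimum is $1$.

Condition on the sampled indices, the sampled points, and the learner's coins. The output meets $P$ in a finite set, so almost surely it contains none of the unsampled points $z_i$. Its $\mu$-mass is therefore at most $\frac12$. By Fubini's theorem, the learner fails with probability one for some choice of $z_1,\dots,z_{2n}$.

Now consider unrestricted learners. Given one for $\mathcal F$, intersecting its output with $P$ gives a learner for the finite subsets of $P$. By (D1) and (E), this implies $2^{\aleph_0}<\aleph_\omega$.

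Conversely, if $2^{\aleph_0}<\aleph_\omega$, then (E) gives a learner for the finite subsets of $\mathcal X$. When it outputs $T$, we output a member of $\mathcal F$ that contains $T\cap E$. If $\mu(T)\ge\frac23$, this member has mass at least $\mu(E)-\frac13$. ∎

## D Proofs of the Separation Results

### D.1 Proof of Corollary 6

Open half-lines form a chain, so their VC dimension is one. The closure of $S$ is $(-\infty,\max S]$. A threshold between $\max S$ and $\min F$ witnesses FES.

Suppose that a rule $R$ witnesses OES. Start with $x_1=0$ and $u_0=1$. Given $x_n<u_{n-1}$, write $R(x_1,\dots,x_n)=(-\infty,T_n)$. We always have $T_n>x_n$. So there is $u_n\in(x_n,u_{n-1})$ with $\Pr[T_n>u_n]\ge\frac12$. Choose $x_{n+1}\in(x_n,u_n)$.

Let $x=\sup_nx_n$. The concept $(-\infty,x)$ contains every $x_n$ and does not contain $x$. But $x\le u_n$ for all $n$, so
$$\Pr[x\in R(x_1,\dots,x_n)]\ge\tfrac12\qquad\text{for all }n .$$
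Thus OES fails, and by Theorem 5 the class is not properly consistent.

The open half-lines with rational endpoints, on the domain $\mathbb Q$, also satisfy FES. They are properly consistent by the countable-domain theorem of [BMMZ26]. The two classes are defined by the same formula in $(\mathbb R,<)$ and in $(\mathbb Q,<)$. These orders are elementarily equivalent, so the two classes have the same first-order theory. ∎

### D.2 The Hypotheses Are Needed

**Finite VC dimension.** The nonempty countable subsets of $\mathbb R$ form a measurable class. Countably many of them do not cover $\mathbb R$, and every uncountable set meets one of them in an infinite set. So Theorem 1 fails for this class, even if $|P\cap U|$ is only required to be finite.

The cofinite subsets of $\mathbb R$ form a measurable class that satisfies FES. Any sequence of them has a common point $x\ne0$. Under $\mathcal D=\frac12(\delta_0+\delta_x)$ with target $\mathbb R\setminus\{x\}$, every member of the sequence has error at least $\frac12$. So item 2 of Theorem 4 fails for $\mu=\delta_0$.

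**Measurability.** Well-order $\mathbb R\setminus\{0\}$ by $\preceq$ in order type $2^{\aleph_0}$. This order has uncountable cofinality. Its proper initial segments have VC dimension one and cover every finite set, but countably many of them do not cover the domain. So Theorem 1 fails for them.

Similarly, the class of sets $\{0\}\cup\{x:x\succeq a\}$ has VC dimension one and satisfies FES. Any countably many of its members share a point $x\ne0$, and a later member excludes $x$. So item 2 of Theorem 4 again fails for $\mu=\delta_0$.

Under the continuum hypothesis, every set in these last two examples is countable or co-countable. It is therefore not enough to assume that each concept is Borel: the proofs need a Borel parametrization of the whole class.
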